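# Arbitrarily Flat Minimizers and Slow Alternating Minimization in Half Quadratic Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned alternating minimization is known to converge for nonconvex half quadratic models. We show that, for the smooth models, its iterates obey no power rate that is independent of the grid. Consider anisotropic Geman–McClure or Hebert–Leahy denoising with any fixed parameters beyond the convexity threshold, on a grid with $N$ pixels and sufficiently long sides. For every even $m$ with $4\le m\le cN$, we construct data, containing large jumps, for which a strict local minimizer has Kurdyka–Łojasiewicz (KL) exponent exactly $1-1/m$. From an open set of starting points, the error after $k$ iterations has exact order $k^{-1/(m-2)}$ for all admissible preconditioners. Near the threshold this minimizer is the only critical point, and the Gauss–Seidel scheme has this rate from almost every starting point. Under restrictions on the parameters, we also obtain such local minimizers for the isotropic and Ambrosio–Tortorelli models, with $N$ replaced by the longer side of the grid. Linear growth of $m$ is optimal among anisotropic examples that survive perturbation of the potential: for almost every potential in an explicit family, the KL exponent is at most $1-1/(2N)$ for all data.

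## 1 Introduction

Our goal is to find out how far the convergence theory of preconditioned alternating minimization can be improved for the Geman–McClure (GM), Hebert–Leahy (HL) and Ambrosio–Tortorelli (AT) denoising models [13, 14, 2]. Each has an energy $L(u,y)$, where $u$ is the image and $y$ is an edge variable. Deng, Ben Ayed and Sun [9] study the iteration

$$
\begin{aligned}
u^{k+1}&=\operatorname*{arg\,min}_u\ L(u,y^k)+\tfrac12\|u-u^k\|^2_{M_k},\\
y^{k+1}&=\operatorname*{arg\,min}_y\ L(u^{k+1},y)+\tfrac12\|y-y^k\|^2_{M'_k},
\end{aligned}\tag{1.1}
$$

with symmetric matrices satisfying

$$
0\prec\gamma_-I\preceq M_k,\ M_k'\preceq\gamma_+I. \tag{1.2}
$$

Suitable metrics turn the linear subproblems into a fixed number of symmetric Gauss–Seidel sweeps. Building on [4], they show that $z^k=(u^k,y^k)$ converges to a critical point $\bar z$. Convergence is linear if the KL inequality holds at $\bar z$ with exponent $\theta=1/2$. For $\theta\in(1/2,1)$,

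$$
|z^k-\bar z|=O\big(k^{-(1-\theta)/(2\theta-1)}\big). \tag{1.3}
$$

They obtain $\theta=1/2$ for the anisotropic Geman–Yang model and leave the other exponents undetermined.

Several results suggest that the smooth models might also have small exponents. Linear rates for convex half quadratic models are studied in [1, 19], and Li and Pong [18] prove the exponent $1/2$ for many piecewise quadratic penalties. By Sard's theorem, degenerate critical points occur only for a null set of data; see [10, 11] for more general statements of this kind. The recent refinement [5] of the theory in [4] improves the rates for $\theta<1/2$ and retains (1.3).

In the other direction, specially designed polynomials have exponents exponentially close to one [16], and the general upper bounds for polynomials have the same form [8]. Closest in spirit to our work are the computations of worst-case exponents for matrix factorization by Josz and Ouyang [15] and by Elhishi, Roux and d'Aspremont [12]. In denoising, however, the data term is strongly convex, the regularizer is fixed, and only the noisy image can be chosen. We know of no earlier lower bound for these models that grows with the grid.

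Our contributions are as follows.

First, we prove a sharp transition for the anisotropic GM and HL models (Theorem 1). Up to the convexity threshold, the exponent is $1/2$ on every grid. For every parameter beyond it, and on every grid with sufficiently long sides, some datum produces a strict local minimizer with exponent at least $1-C/N$. The construction couples intensity ramps through large jumps, and each additional ramp raises the order of the minimizer by two.

Second, we extend the construction to the isotropic models beyond the one-dimensional threshold, and to the AT model with $\alpha>1/2$ and small $\varepsilon$ (Theorem 2). Here $N$ is replaced by the longer side of the grid.

Third, we show that (1.3) is attained at these minimizers from an open set of starting points, however the metrics in (1.2) are chosen (Theorem 3). For the anisotropic models near the threshold, the Gauss–Seidel scheme of [9] attains it from almost every starting point (Corollary 1).

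Fourth, we prove the upper bound $1-1/(2N)$, for all data, for generic perturbations of the anisotropic potentials (Theorem 4). Our examples survive small perturbations. Thus, for almost every small perturbation in the setting of Theorem 1, the worst-case exponent beyond the threshold is $1-\Theta(1/N)$. We do not prove this upper bound for the unperturbed potentials.

Section 2 introduces the models and the notion of a versal minimizer. Section 3 contains the construction, Section 4 the convergence rates, and Section 5 the upper bound. Section 6 discusses what remains open.

## 2 Smooth half quadratic models and KL exponents

We work on an $n_1\times n_2$ grid with $N=n_1n_2\ge2$ pixels. Put $d=1$ for signals ($n_1=1$, with the single side $n_2$) and $d=2$ for images. The forward difference along an edge $e$ is $(Du)_e$. The symbol $\nabla$ denotes the gradient of a function, and $A\asymp B$ means that $A/B$ lies between positive constants.

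For $\lambda,\mu>0$, the anisotropic models with datum $f$ are

$$
F_f(u)=\tfrac12|u-f|^2+\sum_e\phi((Du)_e),\qquad
\phi_{GM}(t)=\frac\mu2\,\frac{t^2}{\lambda+t^2},\qquad
\phi_{HL}(t)=\frac\mu2\log\Big(1+\frac{t^2}\lambda\Big). \tag{2.1}
$$

We have $F_f=\min_{b>0}L(\cdot,b)$, where

$$
L(u,b)=\tfrac12|u-f|^2+\frac\mu2\sum_e\Big(\frac{b_e(Du)_e^2}{\lambda}+\chi(b_e)\Big),
$$

with $\chi(b)=(\sqrt b-1)^2$ for GM and $\chi(b)=b-\log b-1$ for HL. The isotropic models have one weight per pixel $i$. In them, $(Du)_e^2$ is replaced by the sum $|Du|_i^2$ of the squared forward differences at $i$, with differences leaving the grid set to zero. The AT model is

$$
L(u,s)=\tfrac12|u-f|^2+\sum_i\Big(\alpha s_i^2|Du|_i^2+\lambda\varepsilon|Ds|_i^2+\frac{\lambda}{4\varepsilon}(s_i-1)^2\Big). \tag{2.2}
$$

We write $y$ for $b$ or $s$. In every model $L$ is smooth on its open domain and convex in each block. Moreover, $L(u,\cdot)$ has a unique critical point $y(u)$, which is a nondegenerate minimizer and depends smoothly on $u$. We always put $F_f(u)=L(u,y(u))$.

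Let $\kappa=-\min\phi''$ and $\tau=t/\sqrt\lambda$. Differentiation gives the following table.

| | $\frac\lambda\mu\phi''$ | $\frac{\lambda^2}\mu\phi^{(4)}$ | $t_0$ | $t_*$ | $\kappa$ |
|---|---|---|---|---|---|
| GM | $\frac{1-3\tau^2}{(1+\tau^2)^3}$ | $\frac{12(10\tau^2-5\tau^4-1)}{(1+\tau^2)^5}$ | $\sqrt{\lambda/3}$ | $\sqrt\lambda$ | $\frac{\mu}{4\lambda}$ |
| HL | $\frac{1-\tau^2}{(1+\tau^2)^2}$ | $\frac{6(6\tau^2-\tau^4-1)}{(1+\tau^2)^4}$ | $\sqrt\lambda$ | $\sqrt{3\lambda}$ | $\frac{\mu}{8\lambda}$ |

In both cases $\phi'$ is bounded, $t\phi'(t)\ge0$, and

$$
\phi''(t_0)=0,\quad \phi''(t_*)=-\kappa,\quad \phi'''<0\ \text{on }[t_0,t_*),\quad \phi^{(4)}>0\ \text{on }[t_0,t_*]. \tag{2.3}
$$

Rescaling $u$ and $f$ reduces the models to $\lambda=1$ without changing $\kappa$.

**Definition 1.** The *KL exponent* of a smooth function $L$ at a critical point $\bar z$ is the infimum of all $\theta$ such that, for some $c>0$,
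$$|\nabla L(z)|\ge c\,(L(z)-L(\bar z))^\theta$$
for all $z$ near $\bar z$ with $L(z)>L(\bar z)$. For even $m\ge4$, we call $\bar z$ a *minimizer of order $m$* if
$$
L-L(\bar z)=x^m+|w|^2 \tag{2.4}
$$
in smooth local coordinates $(x,w)$ centered at $\bar z$, with $x\in\mathbb R$.

A minimizer of order $m$ is a strict local minimizer. Since $|\nabla L|\asymp|x|^{m-1}+|w|$, its KL exponent is exactly $1-1/m$.

We use the Morse lemma with parameters [3]: near a nondegenerate minimizer in some of its variables, a smooth function equals its partial minimum plus a sum of squares of new coordinates. Hence a minimizer $\bar u$ of $F_f$ of order $m$ gives a minimizer $(\bar u,y(\bar u))$ of $L$ of order $m$. It also follows that $\bar z$ has order $m$ exactly when its Hessian has a one-dimensional kernel and $m$ is the least exponent for which $L(z)-L(\bar z)\ge c|z-\bar z|^m$ locally.

Up to a constant, $F_f$ equals $E_f:=E-\langle f,\cdot\rangle$ with $E=F_0$. Every point $\bar u$ is critical for exactly one datum, namely $\bar f=\nabla E(\bar u)$.

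Now let $E$ be any smooth function, and suppose that $\nabla^2E(\bar u)$ is positive definite on the kernel of a nonzero linear form $\ell$. Put $\bar x=\ell(\bar u)$. For $(x,f)$ near $(\bar x,\bar f)$, let $u(x,f)$ be the local minimizer of $E_f$ on $\{\ell=x\}$, and define the *reduced function*
$$g(x,f)=E_f(u(x,f)).$$
Then $\bar u$ has order $m$ for $E_{\bar f}$ exactly when $\partial_x^jg=0$ for $1\le j<m$ and $\partial_x^mg>0$ at $(\bar x,\bar f)$. In that case $v=\partial_xu(\bar x,\bar f)$ spans the kernel of the Hessian. We call any nonzero multiple of $v$ a *kernel vector*.

**Definition 2.** Such a point $\bar u$ is a *versal minimizer of $E$ of order $m$* if, for some such $\ell$, the map
$$
(x,f)\mapsto(\partial_xg,\dots,\partial_x^{m-1}g) \tag{2.5}
$$
is a submersion at $(\bar x,\bar f)$. It is *solitary* if it is the only critical point of $E_{\bar f}$.

This is the classical notion of a versal unfolding [3], with the data as parameters. The $x$-derivative of (2.5) is a nonzero multiple of the last unit vector. So versality is equivalent to $f\mapsto(\partial_x^jg(\bar x,f))_{j=1}^{m-2}$ being a submersion at $\bar f$.

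**Lemma 1.** *Let $\bar u$ be a versal minimizer of $E$ of order $m$, and let $\nabla E^\delta\to\nabla E$ in $C^\infty_{\rm loc}$ as $\delta\to0$. For small $\delta$, the function $E^\delta$ has a versal minimizer $\bar u^\delta\to\bar u$ of order $m$. If $\bar u$ is solitary and $\nabla E^\delta(u)-u$ is bounded uniformly in $(u,\delta)$, then $\bar u^\delta$ is solitary.*

*Proof.* Up to constants, the reduced functions $g^\delta$ converge smoothly on a fixed neighborhood. The zero of the submersion (2.5) therefore persists, at some $(x^\delta,f^\delta)\to(\bar x,\bar f)$. On a fixed neighborhood we have $\partial_x^mg^\delta>0$. By Taylor's formula, $x^\delta$ is the only zero of $\partial_xg^\delta(\cdot,f^\delta)$ there. Hence $\bar u^\delta$ is the only critical point in a fixed neighborhood of $\bar u$.

Under the additional assumptions, the critical points of $E^\delta_{f^\delta}$ are uniformly bounded. Their cluster points as $\delta\to0$ are critical for $E_{\bar f}$, so they all eventually lie in that neighborhood. ∎

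## 3 Flat minimizers and lower bounds for the KL exponent

### 3.1 A ramp at the onset of staircasing

Let $n\ge3$ be odd and consider signals of length $n$. The eigenvalues of $D^TD$ are $\Lambda_j=4\cos^2(j\pi/2n)$ for $1\le j\le n$. The operator $D$ maps the $j$-th eigenvector to a multiple of $((-1)^e\sin(j\pi e/n))_{e=1}^{n-1}$. Put

$$
\Lambda=\Lambda_1,\qquad S_e=\sin(\pi e/n),\qquad Q(x)=|x|^2-|Dx|^2/\Lambda .
$$

The form $Q$ is nonnegative. Its kernel is spanned by the multiple $a$ of $((-1)^i\sin((i-\frac12)\pi/n))_{i=1}^n$ that satisfies $(Da)_e=(-1)^eS_e$. We have

$$
\sum_e(-1)^eS_e^3=0,\qquad \sum_eS_e^4=\frac{3n}8. \tag{3.1}
$$

The first identity follows from the reflection $e\mapsto n-e$, because $n$ is odd.

**Lemma 2.** *There is an absolute constant $C$ such that, for $x=\sigma a+z$ with $z\perp a$ and $p=Dx$,*

$$
\Big|\sum_eS_e^2(Dz)_e\Big|\le Cn^{-1/2}Q(x)^{1/2},\qquad
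\Big|\sum_ep_e^3\Big|\le C\|p\|_4^2\,Q(x)^{1/2}. \tag{3.2}
$$

*Proof.* Put $\zeta_e=(-1)^e(Dz)_e$, $\zeta_0=\zeta_n=0$ and $\zeta'_e=\zeta_{e+1}-\zeta_e$. Let $\hat x_j$ be the coefficients of $x$ in an orthonormal eigenbasis. Then
$$|\zeta'|^2=\sum_{j\ge2}(4-\Lambda_j)\Lambda_j\hat x_j^2,\qquad Q(x)=Q(z)=\sum_{j\ge2}(1-\Lambda_j/\Lambda)\hat x_j^2.$$
For $j\ge2$ we have $4-\Lambda_j\ge3(4-\Lambda)$, and so $4-\Lambda_j\le\frac32(\Lambda-\Lambda_j)$. It follows that

$$
|\zeta'|\le CQ(x)^{1/2},\qquad |Dz|=|\zeta|\le n|\zeta'|\le CnQ(x)^{1/2}. \tag{3.3}
$$

The vector $q=D^T(S_e^2)_e$ has entries $q_i=-\sin(\pi/n)\sin((2i-1)\pi/n)$. Thus $|q|\le Cn^{-1/2}$ and $|Dq|\le Cn^{-3/2}$. The first sum in (3.2) equals
$$\langle q,z\rangle=Q(q,z)+\Lambda^{-1}\langle Dq,Dz\rangle.$$
Its bound follows from Cauchy–Schwarz, $Q(q)\le|q|^2$ and (3.3).

For the second sum, note that $(-1)^ep_e=\sigma S_e+\zeta_e$ and $\zeta\perp S$. Since $|S|^2=n/2$, Hölder's inequality gives $n^{1/4}|\sigma|\le2\|p\|_4$. Let $H_e$ be the largest of $|\sigma S_e|,|\sigma S_{e+1}|,|\zeta_e|,|\zeta_{e+1}|$. Then $\|H\|_4\le C\|p\|_4$.

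By (3.1), $\sum p_e^3=\sum(-1)^eT_e$ with $T_e=(\sigma S_e+\zeta_e)^3-(\sigma S_e)^3$. Pairing consecutive terms gives

$$
\begin{aligned}
\Big|\sum p_e^3\Big|\le\sum|T_{e+1}-T_e|
&\le C\sum\Big(H_e^2|\zeta'_e|+\frac{|\sigma|}nH_e|\zeta_e|\Big)\\
&\le C\Big(\|H\|_4^2|\zeta'|+n^{1/4}|\sigma|\,\|H\|_4\frac{|\zeta|}n\Big).
\end{aligned}
$$

Now apply (3.3). ∎

For a set $B$ of pixels, write $E_B(u)=\frac12|u|^2+\sum_{e\subset B}\phi((Du)_e)$ for $u\in\mathbb R^B$.

**Lemma 3.** *Let $\kappa>1/(4d)$, let $n$ be odd and sufficiently large, and let $B=\{1,\dots,n\}^d$. Then $E_B$ has a versal minimizer of order $4$ with kernel vector $a^{\otimes d}$. There is $\kappa_d>1/(4d)$, depending only on $d$ and on the choice of GM or HL, such that this minimizer is solitary if $\kappa<\kappa_d$.*

*Proof.* Assume $\lambda=1$. For large $n$, (2.3) gives $t\in(t_0,t_*)$ with $\phi''(t)=-1/(d\Lambda)$. Take the ramp $\bar u_i=t(i_1+\dots+i_d)$ and the datum $\bar f=\nabla E_B(\bar u)$. Put $\psi(p)=\phi(t+p)-\phi(t)-\phi'(t)p$.

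Each pixel lies on $d$ coordinate lines of $B$, and each edge lies on one. The energy difference between $\bar u+x$ and $\bar u$ is therefore the sum, over all lines, of

$$
\Phi(x)=\frac{|x|^2}{2d}+\sum_e\psi(p_e)
=\frac{Q(x)}{2d}+\frac{\phi'''(t)}6\sum p_e^3+\frac{\phi^{(4)}(t)}{24}\sum p_e^4+O(|x|^5).
$$

Here $x$ denotes the restriction to the line and $p=Dx$.

*Order.* Write $x=\sigma a+z$. By (2.3), (3.1) and the first inequality in (3.2), for fixed $n$ and $x\to0$,

$$
\Phi(x)\ge\frac{Q(z)}{2d}-Cn^{-1/2}\sigma^2Q(z)^{1/2}+cn\sigma^4-o(\sigma^4+|z|^2),
$$

where $c,C>0$ do not depend on $n$. For large $n$, this is locally at least a positive multiple of $\sigma^4+|z|^2$. Summing over lines gives at least quartic growth at $\bar u$. The Hessian vanishes exactly on arrays all of whose lines are multiples of $a$, that is, on the span of $a^{\otimes d}$. So the order is $4$.

*Versality.* Take $v=a^{\otimes d}$ and $\ell=\langle v,\cdot\rangle/|v|^2$. Since $\nabla_fg=-u(x,f)$, we must show that $v$ and $\partial_x^2u$ are linearly independent at $(\bar x,\bar f)$. We have $\ell(v)=1$ and $\ell(\partial_x^2u)=0$, so it suffices to show $\partial_x^2u\ne0$. Differentiating $\nabla E_B(u(x,\bar f))-\bar f=(\partial_xg)\nabla\ell$ twice gives
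$$\nabla^2E_B\,\partial_x^2u=-\nabla^3E_B[v,v,\cdot].$$
The right side is nonzero, because $\nabla^3E_B[v,v,\bar u]=t\phi'''(t)|Dv|^2\ne0$.

*Uniqueness.* Assume $\kappa\le1$, and let $\bar u+x$ be a critical point. Then $x=-D^T\psi'(Dx)$, so $|(Dx)_e|\le P$ for a constant $P$ independent of $n$ and $\kappa$. Write

$$
p\psi'(p)=\phi''(t)p^2+\tfrac12\phi'''(t)p^3+\kappa\varrho(t,p)p^4,
$$

where $\varrho$ is continuous and independent of $\kappa$. We have $\varrho(t_*,p)>0$ for all $p$. For $p=0$ this is (2.3). For $p\ne0$ it holds because $\phi'''(t_*)=0$ and the mean of $\phi''$ between $t_*$ and $t_*+p$ exceeds its minimum. By compactness, $\kappa\varrho\ge c_0>0$ for $|p|\le P$ and $t$ near $t_*$.

Testing the critical point equation with $x$ and using the second inequality in (3.2), we get

$$
0\ge\sum_{\rm lines}\Big(\frac{Q(x)}d-C|\phi'''(t)|\,\|p\|_4^2Q(x)^{1/2}+c_0\|p\|_4^4\Big).
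$$

Since $-\kappa<\phi''(t)<-1/(4d)$, we have $t\to t_*$ and $\phi'''(t)\to0$ as $\kappa\downarrow1/(4d)$, uniformly in $n$. For $\kappa$ close to $1/(4d)$, it follows that $Q(x)=0$ and $p=0$ on every line. Hence $x=0$. ∎

### 3.2 Raising the order by two

After rescaling, a minimizer of order $m$ that is weakly coupled to one of order $4$ will be described by the polynomial

$$
\Gamma(X,Y)=a_1X^m+\sum_{j=1}^{m-2}C_jX^j+a_2Y^4+C_2'Y^2+C_1'Y+\omega XY. \tag{3.4}
$$

For $C_2'>0$ it is strongly convex in $Y$, and we put $\gamma(X)=\min_Y\Gamma(X,Y)$.

**Lemma 4.** *Let $m\ge4$ be even, $a_1,a_2>0$ and $\omega\ne0$. There is a point $(X_*,C_*,C_*')\in\mathbb R^{m+1}$, with $C'_{*,2}>0$, at which*
$$(X,C,C')\mapsto(\gamma'(X),\dots,\gamma^{(m+1)}(X))$$
*vanishes and has invertible derivative. For these coefficients, $\gamma^{(m+2)}(X_*)>0$ and $\Gamma$ has exactly one critical point.*

*Proof.* Let $h(P)=\max_Z(PZ-Z^2/2-Z^4/4)$. Then $Z=h'$ solves $Z^3+Z=P$, and $Z'=1/(1+3Z^2)$. Each $h^{(j)}$ with $j\ge2$ is a rational function of $Z$ of negative degree, so it tends to zero at $\pm\infty$. None of them vanishes identically, since $h$ is not a polynomial. Thus $h^{(m)}$ has integral zero and attains a positive global maximum, at some $P_*$.

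We claim that this maximum is nondegenerate. From $27P^2+4=(1+3Z^2)^2(4+3Z^2)$ one checks that
$$(27P^2+4)Z''+27PZ'-3Z=0.$$
Differentiating $m$ times gives

$$
(27P^2+4)Z^{(m+2)}+27(2m+1)PZ^{(m+1)}+(27m^2-3)Z^{(m)}=0.
$$

So $h^{(m+1)}=Z^{(m)}$ is a nonzero solution of a second-order linear equation without real singular points. Its zeros are therefore simple, and $h^{(m+2)}(P_*)<0$.

Put $k=(4a_2)^{1/4}$, $A=2C_2'/k^2$ and $\beta=-\omega/k$. Rescaling $Y$ gives

$$
\gamma(X)=a_1X^m+\sum_{j=1}^{m-2}C_jX^j-A^2h(P),\qquad P=A^{-3/2}(\beta X-C_1'/k).
$$

Use $(P,A,X,C_{m-2},\dots,C_1)$ as coordinates on $\{C_2'>0\}$. We have

$$
\begin{aligned}
\gamma^{(m+1)}&=-\beta^{m+1}A^{2-3(m+1)/2}h^{(m+1)}(P),\\
\gamma^{(m)}&=m!\,a_1-\beta^mA^{2-3m/2}h^{(m)}(P),\\
\gamma^{(m-1)}&=m!\,a_1X-\beta^{m-1}A^{2-3(m-1)/2}h^{(m-1)}(P).
\end{aligned}
$$

The first expression vanishes at $P=P_*$. The second then vanishes for a unique $A>0$, because $\beta^mh^{(m)}(P_*)>0$. The third determines $X=X_*$. The equations $\gamma^{(m-2)}=\dots=\gamma'=0$ determine $C_{m-2},\dots,C_1$ in turn. The Jacobian is triangular with nonzero diagonal, and $\gamma^{(m+2)}(X_*)>0$.

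Finally, fix these coefficients. Since $P_*$ is a global maximum, $\gamma^{(m)}\ge0$ on $\mathbb R$, with isolated zeros. By Taylor's formula with integral remainder, $\gamma'$ vanishes only at $X_*$. ∎

**Lemma 5.** *Let $E_1,E_2$ have versal minimizers $\bar u_1,\bar u_2$ of orders $m$ and $4$, with kernel vectors $v_1,v_2$. Suppose that*

$$
E^\delta(u_1,u_2)=E_1(u_1)+E_2(u_2)+\delta^\nu W(u_1,u_2,\delta)+A_\delta(u_1,u_2), \tag{3.5}
$$

*where $\nu>0$, $W$ is smooth near $\{\delta=0\}$, and $A_\delta$ is affine with $\nabla A_\delta\to0$. Assume that*

$$
\omega:=\partial_{u_1}\partial_{u_2}W(\bar u_1,\bar u_2,0)[v_1,v_2]\ne0 .
$$

*Then the following hold for small $\delta>0$.*

1. *$E^\delta$ has a versal minimizer of order $m+2$, which tends to $(\bar u_1,\bar u_2)$ as $\delta\to0$.*
2. *It has a kernel vector $(V_1,V_2)$ with $V_2\to v_2$ and $\delta^\nu V_1\to0$.*
3. *It is solitary if $\bar u_1,\bar u_2$ are solitary and $\nabla E^\delta(u)-u$ is uniformly bounded.*

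*Proof.* Translate so that $\bar u_1=0$ and $\bar u_2=0$, normalize $\ell_i(v_i)=1$, and absorb $A_\delta$ into the datum $f=(f_1,f_2)$. For now, treat $\eta=\delta^\nu$ as an independent parameter.

*Reduction.* Minimize $E^\delta_f$ locally subject to $\ell_1(u_1)=x$ and $\ell_2(u_2)=y$. The minimizer is smooth in all variables and has the form

$$
\big(u_1(x,f_1),\,u_2(y,f_2)\big)+\eta\cdot(\text{a smooth function}). \tag{3.6}
$$

The minimum is $G(x,y)=g_1(x,f_1)+g_2(y,f_2)+\eta w$, with $w$ smooth. By the envelope theorem, $w=W(u_1(x,f_1),u_2(y,f_2),\delta)$ at $\eta=0$. Hence $\partial_x\partial_yw=\omega$ at the base point $x=y=\eta=\delta=0$, $f=\bar f$.

By versality, we can restrict $f_1$ to an affine space through $\bar f_1$ on which the Taylor coefficients of $g_1$ of degrees $1,\dots,m-2$ are local coordinates. We do the same for $f_2$ with degrees $1,2$. The implicit function theorem then gives a smooth $f(c,c',\eta,\delta)$ for which the corresponding coefficients of $G(x,0)$ and $G(0,y)$ take prescribed small values $c=(c_1,\dots,c_{m-2})$ and $c'=(c_1',c_2')$. For this datum,

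$$
G-G(0,0)=\sum_{j=1}^{m-1}c_jx^j+\tilde a_1x^m+\sum_{j=1}^3c_j'y^j+\tilde a_2y^4+\eta\,\tilde\omega\,xy. \tag{3.7}
$$

The functions $\tilde a_1,\tilde a_2,\tilde\omega$ are smooth in all variables, with base values $a_1>0$, $a_2>0$ and $\omega$. The coefficients $c_{m-1}$ and $c_3'$ are smooth functions of $(c,c',\eta,\delta)$. If $c=0$ and $\eta=0$, then $f_1=\bar f_1$ and so $c_{m-1}=0$. Likewise, $c_3'=0$ if $c'=0$ and $\eta=0$.

*Rescaling.* Now set $\eta=\delta^\nu$ and define $r,\rho$ by $\eta=r^{3m/4-1}$ and $\rho=r^{m/4}$. Then $r^m=\rho^4=\eta r\rho$. Substitute

$$
x=rX,\qquad y=\rho Y,\qquad c_j=r^{m-j}C_j\ \ (j\le m-2),\qquad c_j'=\rho^{4-j}C_j'\ \ (j\le2).
$$

On bounded sets of $(C,C')$, together with all derivatives,
$$c_{m-1}/r=O(r+\eta/r),\qquad c_3'/\rho=O(\rho+\eta/\rho).$$
Both tend to zero, since $\eta/r\le\eta/\rho=r^{m/2-1}$. Consequently
$$\Gamma_\delta:=r^{-m}\big(G-G(0,0)\big)\longrightarrow\Gamma\quad\text{in }C^\infty_{\rm loc},$$
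jointly in $(X,Y,C,C')$, with $\Gamma$ as in (3.4).

Near the point of Lemma 4, $\Gamma_\delta$ has a nondegenerate local minimum $\gamma_\delta$ in $Y$, and $\gamma_\delta\to\gamma$ smoothly. The nondegenerate zero in Lemma 4 therefore persists. This gives $(X_\delta,C_\delta,C'_\delta)\to(X_*,C_*,C_*')$ at which
$$\gamma_\delta'=\dots=\gamma_\delta^{(m+1)}=0<\gamma_\delta^{(m+2)}.$$
At the corresponding point, the Hessian of $E^\delta$ is positive definite on $\{\ell_1(u_1)=0\}$, because both successive minimizations are nondegenerate. The reduced function for $\ell_1$ is $r^m\gamma_\delta(x/r)$, up to a term independent of $x$. So the order is $m+2$. The map (2.5) for this order is a submersion, since its composition with $(X,C,C')\mapsto(x,f)$ has invertible derivative. This proves (1).

*Kernel vector.* The kernel of the Hessian of $\Gamma_\delta$ is spanned by $(-\partial_Y^2\Gamma_\delta/\partial_X\partial_Y\Gamma_\delta,\,1)$. This vector stays bounded because $\omega\ne0$. In the variables $(x,y)$, the kernel is thus spanned by a vector $(O(r/\rho),1)$. Applying the derivative of (3.6) gives
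$$V_1=O(r/\rho),\qquad V_2=v_2+o(1)+O(\eta r/\rho).$$
Since $\eta r/\rho=r^{m/2}\to0$, this proves (2).

*Uniqueness.* As in Lemma 1, all critical points for the chosen datum tend to $(0,0)$. They therefore correspond to small critical points $(x,y)$ of $G$. Differentiating (3.7) and rescaling, we find a constant $K$ with

$$
|X|^{m-1}\le K(1+|X|^{m-2}+|Y|),\qquad |Y|^3\le K(1+|Y|^2+|X|).
$$

So $(X,Y)$ stays bounded, and it must tend to the unique critical point of $\Gamma$. In a fixed neighborhood of that point, $\partial_Y^2\Gamma_\delta>0$ and $\gamma_\delta^{(m+2)}>0$. By Taylor's formula, $\Gamma_\delta$ has only one critical point there. This proves (3). ∎

### 3.3 The lower bounds

**Theorem 1.** *Consider the anisotropic GM or HL model in dimension $d\in\{1,2\}$.*

1. *If $\kappa\le1/(4d)$, then on every grid and for every datum, $L$ has a unique critical point, with KL exponent $1/2$.*
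2. *If $\kappa>1/(4d)$, there is an integer $n$, depending only on the model, $d$ and $\kappa$, with the following property. On every grid whose $d$ sides are at least $n$, and for every even $m$ with $4\le m\le N/(4n^2)$, the function $E=F_0$ has a versal minimizer of order $m$. For the corresponding datum, $F_f$ and $L$ have a strict local minimizer with KL exponent $1-1/m$.*
3. *If moreover $\kappa<\kappa_d$, the minimizer in (2) can be taken to be the only critical point. It is then the global minimizer.*

*Proof.* On a finite grid $\|D\|^2<4d$. So if $\kappa\le1/(4d)$, then $\nabla^2F_f\succeq I-\kappa D^TD\succ0$, which proves (1).

For (2), take $n$ from Lemma 3. We choose blocks $B_1,\dots,B_K$ of side $n$ such that consecutive blocks meet along a full side and no edge joins nonconsecutive blocks. For $d=1$, use consecutive intervals. For $d=2$, use every other row of a tiling by blocks, and join these rows by single blocks at alternating ends. In both cases $K\ge N/(8n^2)$.

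Let $B,B'$ be disjoint sets of pixels. Add $\delta^{-1}$ to both the image and the datum on $B'$. In the shifted variables, the energy on $B\cup B'$ is

$$
E^\delta(u_1,u_2)=E_B(u_1)+E_{B'}(u_2)+\sum_{i\sim j}\phi(\delta^{-1}+u_{2,j}-u_{1,i}), \tag{3.8}
$$

where the sum runs over neighbors $i\in B$, $j\in B'$. The function $\nabla E^\delta(u)-u$ is uniformly bounded.

The rational function $\phi''$ satisfies $\phi''(t)\sim-c_\phi t^{-\nu}$ at infinity, with $c_\phi>0$, $\nu=4$ for GM and $\nu=2$ for HL. Hence $\delta^{-\nu}\phi''(\delta^{-1}+p)$ extends smoothly to $\delta=0$, with value $-c_\phi$. By Taylor's formula, (3.8) has the form (3.5), with

$$
W(u_1,u_2,0)=-\frac{c_\phi}2\sum_{i\sim j}(u_{2,j}-u_{1,i})^2,\qquad
\omega=c_\phi\sum_{i\sim j}v_{1,i}v_{2,j}.
$$

If $B,B'$ are consecutive blocks and $v_1=v_2=a^{\otimes d}$, the last sum is the product of the first and last entries of $a$, times $|a|^{2(d-1)}$. It is nonzero, and it remains nonzero when $v_1$ is close to $a^{\otimes d}$.

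We now argue by induction on $j$. The claim is that $E_{B_1\cup\dots\cup B_j}$ has a versal minimizer of order $2j+2$, with a kernel vector whose restriction to $B_j$ is as close to $a^{\otimes d}$ as we wish. Lemma 3 is the case $j=1$. Among the earlier blocks, $B_{j+1}$ touches only $B_j$. Thus $\omega\ne0$, and Lemma 5 gives the next case.

Stop at $j=m/2-1\le K$. Let $B$ be the union of the blocks used, $\bar u$ its minimizer, and $B'$ the set of remaining pixels. The origin is a nondegenerate minimizer of $E_{B'}$. It is the only critical point, because $\langle\nabla E_{B'}(u),u\rangle\ge|u|^2$. Hence $(\bar u,0)$ is a versal minimizer of $E_B+E_{B'}$ of order $m$. Lemma 1, applied to (3.8), completes the proof of (2).

If $\kappa<\kappa_d$, the minimizer of each block is solitary, and Lemmas 5 and 1 preserve this property. Since $F_f$ is coercive, (3) follows. ∎

**Remark 1.** For images, the threshold is $\mu/\lambda=1/2$ for GM and $\mu/\lambda=1$ for HL. Three of the four parameter pairs used for these models in the PSNR comparison of [9] lie beyond it.

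**Theorem 2.** *Consider either the isotropic GM or HL model with $\kappa>1/4$, or the AT model with $\alpha>1/2$ and $0<\varepsilon\le\varepsilon_0(\alpha)$, where $\varepsilon_0(\alpha)>0$ is sufficiently small. There is $c>0$, independent of the grid, with the following property. For every even $m$ with $4\le m\le c\max(n_1,n_2)$, there is a datum for which $L$ has a minimizer of order $m$.*

*Proof.* We first treat signals. For GM and HL this is Theorem 1 with $d=1$.

For AT, rescale $u$, $f$ and $L$ so that the coefficients of $(s_i-1)^2$ and $|Ds|_i^2$ in (2.2) become $1$ and $\beta=4\varepsilon^2$. This does not change $\alpha$. Put $t_k=u_{k+1}-u_k$ and $t_N=0$. For an interval $I=\{i+1,\dots,j\}$, define

$$
E_I(u)=\tfrac12\sum_{k\in I}u_k^2+\min_s\Big\{\sum_{k\in I}\big(\alpha s_k^2t_k^2+(s_k-1)^2\big)+\beta\sum_{k=\max(i,1)}^{j-1}(s_{k+1}-s_k)^2\Big\},
$$

subject to $s_i=0$ if $i\ge1$, and $s_j=0$ if $j<N$. Denote the minimizer by $s^I(u)$. The function $E_I$ depends only on $u|_I$, and it equals $F_0$ when $I$ is the whole signal.

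For an interior interval and $\beta=0$, we have $s_k^I=1/(1+\alpha t_k^2)$ for $i<k<j$. Up to a constant, $E_I$ is then the GM energy with potential $\alpha t^2/(1+\alpha t^2)$, for which $\kappa=\alpha/2>1/4$. Fix $n$ as in Lemma 3. By Lemma 1, for small $\beta>0$, an interior interval of length $n$ has a versal minimizer of order $4$. Its kernel vector $v$ satisfies

$$
\langle\nabla s^I_{i+1},v\rangle\ne0,\qquad\langle\nabla s^I_{j-1},v\rangle\ne0, \tag{3.9}
$$

because this holds at $\beta=0$, where the slope and all entries of $Da$ are nonzero. This fixes $\varepsilon_0(\alpha)$.

Now let $I_1$ end at $j$ and $I_2$ begin at $j+1$. In the definition of $E_{I_1\cup I_2}$, minimize first over all variables except $s_j$. The result is a quadratic polynomial in $s_j$,

$$
E_{I_1}+E_{I_2}-2Js_j+(\alpha t_j^2+H)s_j^2,\qquad J=1+\beta s^{I_1}_{j-1}(u_1)+\beta s^{I_2}_{j+1}(u_2).
$$

Here $H\ge1$ is a smooth function of the differences inside $I_1$ and $I_2$, and the term with $s_{j-1}$ is omitted if $j=1$. Therefore

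$$
E_{I_1\cup I_2}=E_{I_1}+E_{I_2}-\frac{J^2}{\alpha t_j^2+H}.
$$

After a shift by $\delta^{-1}$ on $I_2$, this has the form (3.5) with $\nu=2$ and $W(\cdot,\cdot,0)=-J^2/\alpha$. Thus

$$
\omega=-\frac{2\beta^2}\alpha\,\langle\nabla s^{I_1}_{j-1},v_1\rangle\,\langle\nabla s^{I_2}_{j+1},v_2\rangle .
$$

Lemma 5 therefore applies when $I_1$ satisfies the second condition in (3.9) and $I_2$ is an interior interval of length $n$.

The union again satisfies that condition. Indeed, $s_j=J/(\alpha t_j^2+H)=O(\delta^2)$ in $C^1_{\rm loc}$. So for the last free index $k$ of $I_2$, we have $s_k^{I_1\cup I_2}=s_k^{I_2}(u_2)+O(\delta^2)$ in $C^1_{\rm loc}$. By Lemma 5(2),
$$\langle\nabla s_k^{I_1\cup I_2},V\rangle\to\langle\nabla s_k^{I_2},v_2\rangle\ne0.$$

Starting at pixel $2$, we can thus join $m/2-1\le\lfloor(N-2)/n\rfloor$ intervals. On each of the two remaining end intervals, $E_I(u)-E_I(0)\ge\frac12|u|^2$, so the origin is a nondegenerate minimizer. We attach these intervals by Lemma 1. This proves the theorem for signals.

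For images, assume $n_2\ge n_1$ and repeat the one-dimensional datum and minimizer in every row. Then $L$ is the sum of the energies of the rows and of nonnegative terms containing vertical differences. These terms vanish when all rows agree. So $m$ is still the least growth exponent.

A kernel vector of the Hessian must be a multiple of the one-dimensional kernel vector in each row. The weights $b_i$ or $s_i^2$ are positive (for $s$, by the discrete maximum principle), so the vertical terms force these multiples to agree. The kernel is one-dimensional, and the order is $m$. ∎

## 4 Exact convergence rates of the preconditioned algorithm

A KL inequality bounds the error only from above. We now prove the matching lower bound.

Call (1.1) *stationary* if $M_k=M(y^k)$ and $M_k'=M'(u^{k+1})$ for smooth positive definite matrix functions $M,M'$. The scheme of [9] with forward differences and a fixed number of symmetric Gauss–Seidel sweeps is stationary. Its metrics are either constant or positive definite rational functions of the coefficients of the linear subproblem.

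**Theorem 3.** *Let $\bar z$ be a minimizer of order $m$ of one of the energies $L$ of Section 2, and fix $\gamma_\pm$. There are a neighborhood $U$ of $\bar z$ and an open set $\mathcal H\subset U$, with $\bar z$ in its closure, such that the following holds for all metrics satisfying (1.2). If $z^0\in\mathcal H$, then as $k\to\infty$,*

$$
|u^k-\bar u|\asymp|z^k-\bar z|\asymp k^{-1/(m-2)},\qquad L(z^k)-L(\bar z)\asymp k^{-m/(m-2)}. \tag{4.1}
$$

*For a stationary scheme, (4.1) holds for almost every $z^0$ near $\bar z$. If in addition $\bar z$ is the only critical point, it holds for almost every $z^0$ in the domain of $L$.*

*Proof.* The optimality conditions for (1.1) are

$$
\nabla_uL(u^{k+1},y^k)=M_k(u^k-u^{k+1}),\qquad\nabla_yL(u^{k+1},y^{k+1})=M_k'(y^k-y^{k+1}). \tag{4.2}
$$

Convexity in each block gives $\gamma_-|u^{k+1}-u^k|\le|\nabla_uL(z^k)|$ and $\gamma_-|y^{k+1}-y^k|\le|\nabla_yL(u^{k+1},y^k)|$. Since $\nabla L$ is locally Lipschitz, these bounds and (4.2) show that $|z^{k+1}-z^k|\asymp|\nabla L(z^k)|$ near $\bar z$. Each step lowers $L$ by at least $\frac12\gamma_-|z^{k+1}-z^k|^2$.

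Use the coordinates (2.4), and put $e_k=x_k^m+|w_k|^2$ and $\Delta_k=|x_k|^{m-1}+|w_k|$. With constants independent of the metrics,

$$
|x_{k+1}-x_k|+|w_{k+1}-w_k|\le C\Delta_k,\qquad e_k-e_{k+1}\asymp\Delta_k^2 . \tag{4.3}
$$

For small $r$, the set $U=\{x^m+|w|^2<r\}$ is therefore invariant, and every orbit in it converges to $\bar z$.

*The slow region.* By convexity of $x^m$ and (4.3),

$$
|w_{k+1}|^2\le|w_k|^2-c\Delta_k^2+C|x_k|^{m-1}\Delta_k\le(1-c/2)|w_k|^2+C'|x_k|^{2m-2}.
$$

Hence, for some $q\in(0,1)$ and $C_1>0$,

$$
|w_{k+1}|\le q|w_k|+C_1|x_k|^{m-1}. \tag{4.4}
$$

Put $q_1=(1+q)/2$, $K=2C_1/(1-q)$ and
$$\mathcal H=\{z\in U:|w|<K|x|^{m-1}\}.$$
If $z^k\in\mathcal H$, then $|w_{k+1}|\le q_1K|x_k|^{m-1}$ and $|x_{k+1}|\ge|x_k|(1-C|x_k|^{m-2})$. So $\mathcal H$ is invariant when $r$ is small.

In $\mathcal H$ we have $e_k\asymp x_k^m$ and $e_k-e_{k+1}\asymp e_k^{2-2/m}$. Thus $e_{k+1}/e_k\to1$, and the mean value theorem gives
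$$e_{k+1}^{-(m-2)/m}-e_k^{-(m-2)/m}\asymp1.$$
Summing yields (4.1) for $e_k$ and for $|z^k-\bar z|\asymp|x_k|$. Moreover, $|y^k-y(u^k)|\le C|\nabla L(z^k)|=o(|x_k|)$ and $y(\cdot)$ is locally Lipschitz. Hence $|u^k-\bar u|\asymp|x_k|$ as well.

*Almost every nearby starting point.* If an orbit in $U$ never enters $\mathcal H$, then (4.4) gives $|w_{k+1}|\le q_1|w_k|$. In that case $\Delta_k=O(q_1^k)$, and summing the steps gives $|z^k-\bar z|=O(q_1^k)$.

Suppose the scheme is stationary, so that $z^{k+1}=\Theta(z^k)$ with $\Theta$ smooth. We use a standard cone argument from invariant manifold theory [20]. By (4.3) and (4.4), the derivative of $\Theta$ at $\bar z$ maps $(\xi,\zeta)$ to a pair $(\xi',\zeta')$ with $|\xi'-\xi|\le C|\zeta|$ and $|\zeta'|\le q|\zeta|$. Differences of points of $U$ satisfy the same inequalities up to an error $o(1)(|\xi|+|\zeta|)$ as $r\to0$.

Fix $q_2\in(q_1,1)$. Choose first $\sigma>0$ and then $r$ small. For differences of points of $U$, the cone $|\zeta|\le\sigma|\xi|$ is then invariant, and $|\xi'|\ge q_2|\xi|$ in it. So two distinct points with the same coordinate $w$ cannot both have orbits converging like $O(q_1^k)$.

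The relatively closed set $\Sigma\subset U$ of points whose orbits avoid $\mathcal H$ thus meets each line $w=\text{const}$ at most once. By Fubini's theorem it is a null set.

*Almost every starting point.* Every orbit is bounded, since $L$ is coercive. By (4.2), $\nabla_yL(z^{k+1})$ is bounded. For GM and HL this keeps the weights away from zero, because $\chi'(0+)=-\infty$. So the orbit stays in a compact subset of the domain, and bounds of the form (1.2) hold along it. Its steps tend to zero, and its cluster points are critical. If $\bar z$ is the only critical point, every orbit therefore enters $U$.

Finally, solving (4.2) first for $y^k$ and then for $u^k$ gives a smooth left inverse of $\Theta$. Hence $\bigcup_k\Theta^{-k}(\Sigma)$ is a null set. Every orbit starting outside it enters $\mathcal H$. ∎

Theorems 1 and 3 together give the following statement.

**Corollary 1.** *In the setting of Theorem 1(2), for every even $m$ with $4\le m\le N/(4n^2)$, there are a datum and a nonempty open set of starting points for which (4.1) holds with all metrics satisfying (1.2). If $\kappa<\kappa_d$, the datum can be chosen so that every stationary scheme converges to the global minimizer from every starting point, and does so at the rate (4.1) from almost every one.*

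For $\theta=1-1/m$, the exponent in (1.3) is $1/(m-2)$. So (1.3) is attained for each of these values of $\theta$. By Theorem 2, the same is true for the isotropic and AT models in the parameter ranges stated there.

## 5 A matching upper bound for generic potentials

Fix the grid and put $J=2N(2N+1)$. For $\phi=\phi_{GM}$ or $\phi_{HL}$, consider the even analytic potentials

$$
\phi_c(t)=\phi(t)+\sum_{j=0}^{J-1}\frac{c_j}{(\lambda+t^2)^j},\qquad c\in\mathbb R^J .
$$

Let $F_{f,c}$ be the anisotropic energy (2.1) with potential $\phi_c$.

We count codimensions, as is classical in singularity theory [3]. The difficulty is that one potential acts on all edges, so the available perturbations are restricted. We use the standard facts on semialgebraic sets (projection, selection, cell decomposition and fiber dimension) from [6]. The next lemma is related to the finiteness of asymptotic critical values used in [17].

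**Lemma 6.** *Let $P(x)$ be $\frac12|x|^2$ plus a polynomial in $Dx$, with $P(0)=0$. Put*
$$q_k(x)=\sum_e(Dx)_e^{2k},\qquad P_a=P+\sum_{k=1}^Na_kq_k.$$
*Only finitely many $a\in\mathbb R^N$ satisfy*

$$
\liminf_{x\to0}\frac{|\nabla P_a(x)|}{|x|^{2N-1}}=0. \tag{5.1}
$$

*Proof.* We first recall a standard fact. Suppose that $\varphi(\sigma,\tau)$ is semialgebraic on $(0,1)^2$ and has a finite limit $\varphi_0(\sigma)$ as $\tau\to0$, for every $\sigma$. Then $\partial_\sigma\varphi(\sigma,\tau)\to\varphi_0'(\sigma)$ for all but finitely many $\sigma$.

To see this, subtract $\varphi_0$, which is piecewise $C^1$. If the exceptional set were infinite, it would contain an interval. Cell decomposition would then give a rectangle $I\times(0,\tau_0)$ on which $\varphi$ is $C^1$ and $|\partial_\sigma\varphi|$ is bounded away from zero. By the mean value theorem, this contradicts $\varphi\to0$ at two points of $I$.

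The set defined by (5.1) is semialgebraic. If it is infinite, it contains a semialgebraic $C^1$ arc $a(\sigma)$ with $a'(\sigma)\ne0$. Select semialgebraically a minimizer $x(\sigma,\tau)$ of $|\nabla P_{a(\sigma)}|$ on the sphere $|x|=\tau$. Semialgebraic functions of one variable have one-sided limits. So, for each $\sigma$,
$$|\nabla P_{a(\sigma)}(x)|=o(\tau^{2N-1}),\qquad\partial_\tau x=O(1).$$
Integration in $\tau$ gives $P_{a(\sigma)}(x)=o(\tau^{2N})$.

Apply the fact above to $\tau^{-2N}P_{a(\sigma)}(x)$ and to the coordinates of $x/\tau$. For all but finitely many $\sigma$, we get $\partial_\sigma x=O(\tau)$ and

$$
\sum_{k=1}^Na_k'(\sigma)q_k(x)=\partial_\sigma\big[P_{a(\sigma)}(x)\big]-\langle\nabla P_{a(\sigma)}(x),\partial_\sigma x\rangle=o(\tau^{2N}). \tag{5.2}
$$

On the other hand, $\langle x,\mathbf 1\rangle=\langle\nabla P_{a(\sigma)}(x),\mathbf 1\rangle=o(\tau)$. The grid is connected, so $|Dx|\asymp\tau$ and $q_k(x)\asymp\tau^{2k}$. The first nonzero coefficient $a_k'(\sigma)$ now contradicts (5.2). ∎

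**Theorem 4.** *There is a semialgebraic set $Z\subset\mathbb R^J$ of dimension less than $J$ with the following property. For every $c\notin Z$, every datum $f$ and every critical point $\bar u$ of $F_{f,c}$, there is $C>0$ such that, near $\bar u$,*

$$
|u-\bar u|^{2N-1}\le C|\nabla F_{f,c}(u)|,\qquad|F_{f,c}(u)-F_{f,c}(\bar u)|^{1-\frac1{2N}}\le C|\nabla F_{f,c}(u)|. \tag{5.3}
$$

*Proof.* For $t$ in the $(N-1)$-dimensional range of $D$, put

$$
P_{t,c}(x)=\tfrac12|x|^2+\sum_e\sum_{j=2}^{2N}\frac{\phi_c^{(j)}(t_e)}{j!}(Dx)_e^j .
$$

If $\bar u$ is critical and $t=D\bar u$, then $\nabla F_{f,c}(\bar u+x)=\nabla P_{t,c}(x)+O(|x|^{2N})$. So the first inequality in (5.3) can fail only if $(t,c)$ belongs to

$$
\mathcal B=\Big\{(t,c):\liminf_{x\to0}|\nabla P_{t,c}(x)|/|x|^{2N-1}=0\Big\}.
$$

This set is semialgebraic, because $\phi''$ is rational.

Fix $t$ and $k\in\{1,\dots,N\}$. Near $s=\pm t_e$, the function $(|s|-|t_e|)^{2k}$ is an analytic function of $(\lambda+s^2)^{-1}$. This is also true when $t_e=0$. There are at most $2N$ edges. Hermite interpolation in the variable $(\lambda+s^2)^{-1}$ therefore gives $c^{(k)}\in\mathbb R^J$ such that, for every edge $e$,

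$$
\sum_jc_j^{(k)}(\lambda+s^2)^{-j}=(s-t_e)^{2k}+O(|s-t_e|^{2N+1}).
$$

Replacing $c$ by $c+\sum a_kc^{(k)}$ thus adds $\sum a_kq_k$ to $P_{t,c}$. In particular, $c^{(1)},\dots,c^{(N)}$ are linearly independent.

By Lemma 6, the fiber of $\mathcal B$ over $t$ meets every translate of their span in a finite set. It therefore has dimension at most $J-N$. Consequently
$$\dim\mathcal B\le(N-1)+(J-N)=J-1.$$
Let $Z$ be the projection of $\mathcal B$ to $\mathbb R^J$. This proves the first inequality.

The second follows from the first and the Bochnak–Łojasiewicz inequality [7]. It states that a real analytic function satisfies $|F(u)-F(\bar u)|\le2|u-\bar u|\,|\nabla F(u)|$ near $\bar u$. ∎

**Corollary 2.** *In the setting of Theorem 1(2), assume $N\ge16n^2$. Let $\theta^*(c)$ be the supremum of the KL exponents of $F_{f,c}$ over all data and all critical points. For almost every $c$ in a neighborhood of $0$, which may depend on the grid,*

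$$
1-\frac{8n^2}{N}\le\theta^*(c)\le1-\frac1{2N}.
$$

*Proof.* The largest even $m\le N/(4n^2)$ is at least $\max(4,N/(8n^2))$. By Lemma 1, the versal minimizer of order $m$ persists for small $c$. The upper bound is Theorem 4. ∎

## 6 Discussion and Conclusions

The linear rate obtained in [9] for the anisotropic Geman–Yang model extends to the anisotropic GM and HL models, for all grids and all data, only up to the convexity threshold. Beyond it, the error of the iterates can decay as slowly as $k^{-C/N}$. No choice of preconditioners within (1.2) prevents this. Near the threshold, it happens even when the energy has a single critical point.

The constructed data are exceptional. They lie in a null set, and we have no bound on their jumps relative to $\sqrt\lambda$ or on the constants in (4.1). For GM and HL, they can be moved into $[0,1]^N$ by translation and scaling, but this shrinks $\lambda$ and $\mu$ while keeping their ratio fixed.

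Three questions remain open. The first is whether the order can grow linearly in $N$ when both the parameters and the intensity range are fixed. The second is whether the unperturbed GM and HL potentials satisfy an upper bound like that of Theorem 4. The third is whether the isotropic and AT models have minimizers of order proportional to $N$ on square grids, for all parameters that make them nonconvex.
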